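# Continual Release of Whitened Moments and the Optimal Regret of Private Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *Whitened Moment Estimation* (WME), a differentially private method for the continual release of the first and second moments that define a linear regression. WME shapes its noise by its own second-moment estimate, and it uses the random choice of each data point to amplify privacy. With WME we determine, up to logarithmic factors, the minimax regret of linear contextual bandits under joint $(\epsilon,\delta)$-differential privacy. For $n$ rounds in dimension $d$, with arbitrary action sets chosen by an oblivious adversary, it is $\min\{n,\ d\sqrt n+d/\epsilon\}$. The previous upper bound was $d\sqrt n+d^{3/4}\sqrt{n/\epsilon}$, and closing the gap was posed as an open problem at COLT 2024. If rewards must also be hidden from an observer who sees every action, we show that the optimal privacy term is instead $d^{3/2}/\epsilon$.

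## 1 Introduction

Many sequential learning algorithms see their data only through two running sums: a first moment $\sum_i x_iy_i$ and a second moment $\sum_i x_ix_i^\top$. The standard way to make such an algorithm differentially private is to release both sums continually with Gaussian noise. Kalinin, Upadhyay and Lampert [25] showed that a second moment can be released without increasing the noise on a first moment, and they suggested problem-specific factorizations as a next step. This raises the question of how much a learner that relies on private moments has to lose.

*Linear contextual bandits*, a basic model of personalized recommendation, make the question precise. Users arrive one at a time, each with a private set of possible actions and a private reward. Without privacy, the optimal regret is $\tilde\Theta(d\sqrt n)$. Shariff and Sheffet [28] introduced *joint differential privacy* (JDP) for this problem and obtained regret $\tilde O(d\sqrt n+d^{3/4}\sqrt{n/\epsilon})$ by releasing the two moments. The privacy term in the known lower bound is only $d/\epsilon$ [23]. Azize and Basu [3] asked for matching bounds, and whether the cost of privacy can be additive. An additive cost has since been obtained for i.i.d. contexts [9]. To our knowledge, the bound of [28] is still the best one for arbitrary contexts.

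In this work we show that the lower bound is the truth. **For every sequence of action sets fixed in advance, regret $\tilde O(d\sqrt n+d/\epsilon)$ is achievable under JDP.** Privacy therefore costs only logarithmic factors as soon as $\epsilon\ge1/\sqrt n$. The earlier bound needs $\epsilon\ge1/\sqrt d$ for this.

Our tool is *Whitened Moment Estimation* (WME). It runs the matrix mechanism in coordinates given by its current second-moment estimate, and it downweights the data in poorly explored directions. This alone gives a privacy term of $d^{3/2}/\epsilon$. To save the remaining factor $\sqrt d$, we draw each user's action at random. Other users do not see the draw, so to first order the noise has to hide only the *average* contribution of the user. A matching lower bound shows that hidden randomness is necessary for this saving.

## 2 Background

Throughout, $n\ge2$, $0<\epsilon\le1$, $0<\delta<1$ and $p=2+\ln(1/\delta)$. The notation $\tilde O$ hides powers of $\log n$ and $p$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $A^+$ the pseudoinverse. We write $\|x\|_A^2=x^\top Ax$. Two laws are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

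**The matrix mechanism** [14, 27] factors the lower triangular all-ones matrix $E_1\in\mathbb R^{n\times n}$ as $E_1=BC$. It adds noise to $CX$ and multiplies the result by $B$. We take $C$ lower triangular and invertible, with largest column norm $1$, and denote the largest row norm of $B$ by $\kappa\ge1$. The trivial factorization $C=I$ has $\kappa=\sqrt n$. The square root factorization $C\propto E_1^{1/2}$ [16] has
$$\kappa=\sum_{j=0}^{n-1}\binom{2j}{j}^216^{-j}\le1+\ln n .$$

**Linear contextual bandits.** User $t$ has a nonempty compact action set $\mathcal A_t$ in the unit ball of $\mathbb R^d$ and a reward function $f_t:\mathcal A_t\to[-1,1]$. The learner sees $\mathcal A_t$, chooses $a_t\in\mathcal A_t$ and observes only $f_t(a_t)$. For the regret analysis, the $f_t$ are independent and $\mathbb Ef_t(a)=\langle a,\theta^*\rangle$ for an unknown $\theta^*$ with $\|\theta^*\|\le1$. The regret is
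$$R_n=\mathbb E\sum_{t=1}^n\max_{a\in\mathcal A_t}\langle a-a_t,\theta^*\rangle .$$
Unless stated otherwise, the action sets and reward distributions are arbitrary but fixed in advance. They may depend on $\theta^*$.

Privacy must hold for every fixed sequence of users. We use two standard notions.

- A learner is **jointly private** if replacing any one user $(\mathcal A_t,f_t)$ leaves the law of the other users' actions $(a_j)_{j\ne t}$ $(\epsilon,\delta)$-close. Taking constant reward functions shows that this implies the definition of [28].
- A learner is **reward-private** if replacing any one $f_t$ leaves the law of *all* actions $(\epsilon,\delta)$-close. This is the usual notion when action sets are public [4, 20].

We will use the following concentration inequality.

**Lemma 2.1** ([1, Theorem 1]). *Let $X_k$ be predictable vectors and $\eta_k$ conditionally centered $1$-sub-Gaussian scalars. Let $V_k=V_0+\sum_{i\le k}X_iX_i^\top$ for a fixed $V_0\succ0$. With probability at least $1-\beta$, for all $k$,*
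$$\Big\|\sum_{i\le k}\eta_iX_i\Big\|^2_{V_k^{-1}}\le\ln\frac{\det V_k}{\det V_0}+2\ln\frac1\beta .$$

## 3 Whitened Moment Estimation (WME)

At step $t$, WME receives a *design* $q_t$, which is a finitely supported distribution on the unit ball, together with a sample $x_t\sim q_t$ and a response $y_t\in[-1,1]$. An ordinary data stream is the case in which every $q_t$ is a point mass.

Fix a threshold $\tau>0$. For $\Sigma\succeq0$ and $P\succ0$, define the weight matrix and the weighted second moment by
$$K=P^{1/2}\Big(I+\tau^{-1}\big(P^{-1/2}\Sigma P^{-1/2}\big)^{1/2}\Big)^{-1}P^{-1/2},\qquad W=K\Sigma. \tag{1}$$
After multiplication by $P^{-1/2}$ on both sides, the matrices $\Sigma$, $W$ and $K\Sigma K^\top$ have a common orthonormal eigenbasis. Their eigenvalues are $\varsigma_k^2$, $\varsigma_k^2/(1+\varsigma_k/\tau)$ and $\varsigma_k^2/(1+\varsigma_k/\tau)^2$, respectively, for some $\varsigma_k\ge0$. Hence $W$ is symmetric, and
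$$K\Sigma K^\top\preceq W\preceq\Sigma,\qquad K\Sigma K^\top\preceq\tau^2P. \tag{2}$$
If $\Sigma=xx^\top$, then $Kx=wx$ and $W=wxx^\top$ with the scalar weight $w=1/(1+\|x\|_{P^{-1}}/\tau)$.

> **Algorithm 1: Whitened Moment Estimation**
>
> **Input:** factorization $E_1=BC$ and threshold $\tau$.
>
> Set $\lambda=d\ln(5n)$, $s=1/(17\kappa)$, $P_1=\lambda I$ and $\theta_1=0$. For $t=1,\dots,n$:
>
> 1. Let $\Sigma_t=\mathbb E_{x\sim q_t}xx^\top$ and compute $K_t,W_t$ from $(\Sigma_t,P_t)$ by (1). Set $M_t=(K_tx_ty_t,\ W_t,\ W_t)\in\mathbb R^{d\times(2d+1)}$.
> 2. **Release** $H_t=\sum_{i\le t}C_{ti}M_i+sP_t^{1/2}Z_t$, where $Z_t$ has fresh independent standard Gaussian entries.
> 3. Set $(\widehat Y_t,\widehat S_t,\widehat S_t')=(0,\lambda I,\lambda I)+\sum_{j\le t}B_{tj}H_j$.
> 4. Set $\theta_{t+1}=\widehat S_t^{-1}\widehat Y_t$, or $0$ if $\widehat S_t$ is singular.
> 5. Let $Q_t$ be the symmetric part of $\widehat S'_t$. Set $P_{t+1}=Q_t$ if $3Q_t\succeq P_i$ for all $i\le t$, and $P_{t+1}=P_t$ otherwise.

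The second moment is released twice. One copy determines the weights and the other is used for the regression. The test in step 5 guarantees that, in every run,
$$P_j\succeq P_i/3\ \text{ for all }i\le j,\qquad\text{and in particular }P_j\succeq\lambda I/3. \tag{3}$$

**Properties of WME.** The exact weighted moments are $Y_t=\sum_{i\le t}K_ix_iy_i$ and $S_t=\lambda I+\sum_{i\le t}W_i$. Since $BC=E_1$,
$$(\widehat Y_t,\widehat S_t,\widehat S_t')=(Y_t,S_t,S_t)+\Xi_t,\qquad \Xi_t=(z_t,N_t,N_t')=s\sum_{j\le t}B_{tj}P_j^{1/2}Z_j .$$
Let $\mathcal E_t$ be the event that $\|S_j^{-1/2}\Xi_j\|\le\sqrt\lambda/2$ for all $j<t$. It is determined before step $t$.

**Theorem 3.1 (Noise of WME).** *For arbitrary, adaptively chosen inputs, $\Pr(\mathcal E_n)\ge1-1/n$. On $\mathcal E_t$ we have $\frac12S_{j-1}\preceq P_j\preceq\frac32S_{j-1}$ for all $j\le t$. Moreover, in every run,*
$$\sum_t\operatorname{tr}(S_{t-1}^{-1}W_t)\le2\lambda,\qquad\sum_t\mathbf 1_{\mathcal E_t}\operatorname{tr}(P_t^{-1}W_t)\le4\lambda. \tag{4}$$

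**Theorem 3.2 (Privacy of WME).** *Fix a step $i$, and let the inputs at all other steps be fixed functions of the earlier releases. Call a rule for step $i$ $\rho$-admissible, for $\rho\ge1$, if*

- *$q_i$ is a function of the earlier releases, and $\|x\|^2_{\Sigma_i^+}\le\rho$ on its support;*
- *$x_i\sim q_i$ is drawn with fresh randomness, and $y_i=f(x_i)$ for a function with $|f|\le1$.*

*If*
$$\kappa\tau\sqrt p+\rho\,\kappa^2\tau^2p\le10^{-6}\epsilon, \tag{5}$$
*then any two $\rho$-admissible rules give $(\epsilon,\delta)$-close laws of $(H_1,\dots,H_n)$. This also holds conditionally on $H_1,\dots,H_{i-1}$.*

**Theorem 3.3 (Utility of WME).** *Suppose that $y_t$ has mean $\langle x_t,\theta^*\rangle$ given $x_t$ and the past, where $\|\theta^*\|\le1$.*

*(a) If the designs are adaptively chosen point masses, then with probability at least $1-2/n$ the event $\mathcal E_n$ holds and $\|\theta_t-\theta^*\|_{P_t}\le9\sqrt\lambda$ for all $t\le n$.*

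*(b) Suppose that each $q_t$ is a fixed function of $t$ and $P_t$. Suppose also that $(x_t,y_t)$ is drawn with fresh randomness, and that the law of $y_t$ given $x_t$ is fixed in advance. Then*
$$\mathbb E\sum_{t=1}^n\mathbf 1_{\mathcal E_t}\|\theta_t-\theta^*\|^2_{W_t}\le14\lambda .$$

The proofs are in Appendix A. The key to Theorem 3.2 is that a user's whitened contribution can have norm of order $\tau\sqrt\rho$, whereas its average over $x_i$ has norm $O(\tau)$ for every $f$. Only the average enters the likelihood ratio to first order. As a result, **designs with $\rho$ as large as $1/\tau$ cost only logarithmic factors more privacy than point masses.**

### 3.1 Comparison with alternative techniques

**Isotropic noise.** The mechanisms of [25, 28] perturb the second moment by a matrix of operator norm about $\sqrt d/\epsilon$. The standard analysis absorbs this error into a ridge term of the same size, which produces the regret term $d^{3/4}\sqrt{n/\epsilon}$. WME has constant *relative* spectral error with a ridge term that does not depend on $\epsilon$. The privacy level affects only the weights.

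**Scalar weights.** With point masses, WME multiplies each data point by a scalar, as in [9, 22]. A design can spread over $d$ directions, and the matrix weight (1) caps each direction separately. For the same sensitivity, the total weight $\operatorname{tr}(P^{-1}W)$ contributed by one user can then be larger by a factor of order $\sqrt d$.

## 4 Applications

We apply WME to linear contextual bandits under both privacy notions. The proofs are in Appendix B.

**Jointly private bandits.** Suppose that every action set spans at most $r$ dimensions. The general case is $r=d$.

For a measure $q$ on a compact set $\mathcal A$ with total mass $|q|\le1$, let $\Sigma_q=\int aa^\top dq(a)$. Given $P\succ0$, let $\varsigma_k^2$ be the eigenvalues of $P^{-1/2}\Sigma_qP^{-1/2}$ on the span of $P^{-1/2}\mathcal A$. For a price $b>0$, let $\mathrm{Design}(\mathcal A,P,b)$ be a finitely supported maximizer of
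$$\sum_k\Big(\ln\varsigma_k^2+\frac{2\varsigma_k}{\tau}\Big)-b|q|. \tag{6}$$
This is a concave maximization problem. All ties are broken by fixed measurable rules.

> **Algorithm 2: Jointly private bandits with WME**
>
> Run $L=\lceil\log_2n\rceil$ copies of WME, with states $(P_t^m,\theta_t^m)$. In round $t$:
>
> 1. Set $\mathcal A_t^1=\mathcal A_t$. For $m=1,\dots,L$, set $q_t^m=\mathrm{Design}(\mathcal A_t^m,P_t^m,2^{-m}/\tau)$ and
> $$\mathcal A_t^{m+1}=\Big\{a\in\mathcal A_t^m:\ \langle a,\theta_t^m\rangle\ge\max_{a'\in\mathcal A_t^m}\langle a',\theta_t^m\rangle-2^{-m}\Big\}.$$
> 2. Draw $m_t$ uniformly from $\{1,\dots,L\}$.
> 3. For each $a$, with probability $q_t^{m_t}(a)$ play $a$ and set $(x_t,y_t)=(a,f_t(a))$. With the remaining probability, play an action in $\mathcal A_t^{L+1}$ and set $(x_t,y_t)=(0,0)$.
> 4. Give copy $m_t$ the pair $(x_t,y_t)$ and the design $q_t^{m_t}$, with its missing mass placed at $0$. Give all other copies the zero input.

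**Theorem 4.1 (Regret under joint privacy).** *There is a jointly private learner that, for every sequence of action sets spanning at most $r$ dimensions each, has regret*
$$R_n=O\Big(\sqrt{rdn}\,\log^2n+\frac{d\,\log^5n\,\log(e/\delta)}{\epsilon}\Big).$$
*For $n\ge L^2rd$, Algorithm 2 achieves this with the square root factorization and*
$$\tau=\min\Big\{L\sqrt{d/(rn)},\ \frac{\epsilon}{4\cdot10^6\,p\kappa^2}\Big\}.$$

**Visible actions and adaptive contexts.** A simpler learner uses one copy of WME. It plays
$$a_t\in\arg\max_{a\in\mathcal A_t}\ \langle a,\theta_t\rangle+9\sqrt\lambda\,\|a\|_{P_t^{-1}} \tag{7}$$
and inputs the point mass at $a_t$ together with the observed reward.

**Theorem 4.2 (Regret with visible actions).** *With $\tau=\epsilon/(2\cdot10^6\kappa\sqrt p)$, the learner (7) is both jointly private and reward-private. Even for adaptively chosen action sets,*
$$R_n=O\Big(d\sqrt n\log n+\frac{\kappa\,(d\log n)^{3/2}\sqrt{\log(e/\delta)}}{\epsilon}\Big).$$
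*The square root factorization gives $\tilde O(d\sqrt n+d^{3/2}/\epsilon)$. With $C=I$, each user can compute their own release, which is locally $(\epsilon,\delta)$-private, and the regret is $\tilde O(d^{3/2}\sqrt n/\epsilon)$.*

**Optimality.** Neither of the privacy terms $d/\epsilon$ and $d^{3/2}/\epsilon$ can be improved.

**Theorem 4.3 (Lower bounds).** *Let $\delta\le\epsilon/\sqrt d$, $1\le r\le d$ and $n\ge d/r$. There is a fixed sequence of action sets, each spanning at most $r$ dimensions, on which the worst-case regret over $\theta^*$ and reward distributions satisfies*
$$R_n\ge c\min\big\{n\sqrt{r/d},\ \sqrt{rdn}+d/\epsilon\big\}$$
*for every jointly private learner, and*
$$R_n\ge c\min\big\{n\sqrt{r/d},\ \sqrt{rdn}+d\sqrt r/\epsilon\big\}$$
*for every reward-private learner. Here $c>0$ is an absolute constant.*

**Comparison.** For $r=d$, the three theorems give the following rates, up to logarithmic factors and a minimum with $n$.

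| Privacy requirement | Minimax regret |
|---|---|
| Joint privacy | $d\sqrt n+d/\epsilon$ |
| Reward privacy, public action sets | $d\sqrt n+d^{3/2}/\epsilon$ |
| Both | $d\sqrt n+d^{3/2}/\epsilon$ |

The last two rows show that, once the rewards are protected, **protecting the contexts as well is free** up to logarithmic factors. The first two rows show why Algorithm 2 randomizes. A learner whose action is determined by the current action set and by differentially private releases is reward-private, so it cannot reach $d/\epsilon$.

## 5 Related works

Private continual counting goes back to [8, 15], and its optimal error is now known [5, 21]. Shariff and Sheffet [28] used it to release regression moments. The joint release of two moments by the matrix mechanism was analyzed in [25].

The closest work is that of Chen, Li, Rakhlin and Simchi-Levi [9]. They obtain an additive privacy cost, polynomial in $d$, for i.i.d. contexts by a reweighted and normalized regression. Our scalar weights and whitening build on this idea, on the online weights that He, Zhou, Zhang and Gu [22] use against corruptions, and on private preconditioning [26]. The new ingredients are continual whitening for arbitrary streams, the matrix weights with their amplification bound, and the design (6).

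In the local model, Zheng et al. [29] obtained regret of order $n^{3/4}$. Chen and Rakhlin [10] obtained the $\sqrt n$ rate by a general minimax argument, and Theorem 4.2 attains it with an explicit algorithm.

Several components of our proofs are adapted from earlier work. The levels of Algorithm 2 follow [2, 12]. Charging regret to regression error follows [18], and the log-determinant part of (6) follows [17]. Deriving joint privacy from private releases is the billboard argument of [24]. Amplification by hidden random choices is known in other settings [6, 11].

The lower bounds $d\sqrt n$ [13] and $d/\epsilon$ [23] are known, and we reprove them for our definitions and normalization. To our knowledge the bound $d^{3/2}/\epsilon$ is new. Its proof adds a data-dependent weight matrix to the van Trees [19] and score attack [7] arguments.

## 6 Summary and Discussion

We introduced WME, a method for continually releasing regression moments with constant relative spectral error. We used it to determine the minimax regret of private linear contextual bandits, up to logarithmic factors, under both standard privacy notions.

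Our results are theoretical, and the constants are not optimized. Three questions remain open.

- For adaptively chosen action sets under joint privacy alone, we place the privacy term only between $d/\epsilon$ and $d^{3/2}/\epsilon$.
- With $k$ actions per round, Theorem 4.1 has leading term $\sqrt{\min\{k,d\}\,dn}$. We do not know whether $\sqrt{dn\log k}+d/\epsilon$ is achievable for all $k$.
- Our mechanisms need $\delta>0$, so pure differential privacy is not covered.

## A Proofs of the properties of WME

### A.1 Proof of Theorem 3.1

By (2), $0\preceq W_t\preceq I$. Since $\lambda\ge2$, this gives $\lambda I\preceq S_t\preceq2n\lambda I$.

**Spectral bound.** We use induction on $j$, starting from $P_1=S_0$. If $\|S_j^{-1/2}\Xi_j\|\le\sqrt\lambda/2$, then $\|S_j^{-1/2}N_j'S_j^{-1/2}\|\le1/2$, and so $\frac12S_j\preceq Q_j\preceq\frac32S_j$. By the induction hypothesis, $3Q_j\succeq\frac32S_j\succeq P_i$ for all $i\le j$. The test in step 5 therefore passes, and $P_{j+1}=Q_j$.

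**Probability bound.** Take a $1/2$-net of the unit sphere of $\mathbb R^{2d+1}$ with at most $5^{2d+1}$ points. Fix $t$ and a net point $u$. Apply Lemma 2.1 with the columns of $B_{tj}P_j^{1/2}$ as the vectors and the coordinates of $Z_ju$ as the scalars. Use $V_0=\kappa^2\lambda I$ and $\beta=n^{-2}5^{-2d-1}$. By a union bound, with probability at least $1-1/n$, for all $t$ and all net points $u$,
$$\|\Xi_tu\|^2_{V_t^{-1}}\le s^2\Big(\ln\frac{\det V_t}{\det V_0}+6\lambda\Big),\qquad V_t=V_0+\sum_{j\le t}B_{tj}^2P_j .$$

Assume that these inequalities and $\mathcal E_t$ hold. Then $V_t\preceq\frac52\kappa^2S_t\preceq5nV_0$, so the logarithm is at most $\lambda$. The operator norm is at most twice the maximum over the net, which gives
$$\|S_t^{-1/2}\Xi_t\|^2\le4\cdot\tfrac52\kappa^2\cdot7s^2\lambda=\tfrac{70}{289}\lambda\le\lambda/4 .$$
Thus $\mathcal E_{t+1}$ holds, and the claim follows by induction.

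**Trace bounds.** The matrix $X_t=S_{t-1}^{-1/2}W_tS_{t-1}^{-1/2}$ lies between $0$ and $I$. Hence
$$\operatorname{tr}X_t\le2\ln\det(I+X_t)=2\ln\frac{\det S_t}{\det S_{t-1}} .$$
The sum over $t$ is at most $2d\ln(2n)\le2\lambda$. The second bound in (4) follows because $P_t\succeq S_{t-1}/2$ on $\mathcal E_t$. ∎

### A.2 Proof of Theorem 3.2

Condition on $H_1,\dots,H_{i-1}$ and fix an admissible rule. Write $M_i(x)$ for the value of $M_i$ when $x_i=x$, and $\mathbb E_x$ for the average over $x\sim q_i$.

**Step 1: Sensitivity.** By (2), the matrix $F=P_i^{-1/2}K_i\Sigma_i^{1/2}$ has $\|F\|\le\tau$. For $x$ in the support of $q_i$, let $\bar x=(\Sigma_i^+)^{1/2}x$. Then
$$P_i^{-1/2}M_i(x)=F\big(\bar xf(x),\ \Sigma_i^{1/2},\ \Sigma_i^{1/2}\big).$$
We have $\|\bar x\|^2\le\rho$ and $\|\Sigma_i^{1/2}\|_F\le1$. Since $\mathbb E_x\bar x\bar x^\top\preceq I$, the Cauchy–Schwarz inequality gives $\|\mathbb E_x\bar xf(x)\|\le1$. Therefore
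$$\|P_i^{-1/2}M_i(x)\|_F^2\le3\rho\tau^2,\qquad\|P_i^{-1/2}\mathbb E_xM_i(x)\|_F^2\le3\tau^2 .$$

For $j\ge i$, let $U_j(x)=C_{ji}P_j^{-1/2}M_i(x)/s$, and put $\mu=3\tau/s=51\kappa\tau$. By (3) and $\sum_jC_{ji}^2\le1$, in every run,
$$v_x:=\sum_j\|U_j(x)\|_F^2\le\rho\mu^2,\qquad\sum_j\|\mathbb E_xU_j(x)\|_F^2\le\mu^2. \tag{8}$$

**Step 2: The likelihood ratio.** Let $\mathbb P$ be the law of the releases, and let $\mathbb Q$ be their law when $M_i$ is replaced by $0$. Both $P_j$ and the inputs at steps other than $i$ are functions of earlier releases. Given $x_i=x$ and the earlier releases, $H_j$ is thus Gaussian under both laws, with the same covariance and with whitened mean shift $U_j(x)$. Consequently,
$$\frac{d\mathbb P}{d\mathbb Q}=\mathbb E_x\exp(T_x-v_x/2),\qquad T_x=\sum_{j\ge i}\langle U_j(x),Z_j\rangle ,$$
where under $\mathbb Q$ the $Z_j$ are independent standard Gaussian matrices and the $U_j(x)$ are predictable.

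By (8), $T_x$ is sub-Gaussian with variance proxy $\rho\mu^2$, and $\mathbb E_xT_x$ is sub-Gaussian with variance proxy $\mu^2$. A centered variable with variance proxy $\sigma^2$ has $L_k$ norm at most $2\sigma\sqrt k$ for $k\ge2$. All norms below are taken under $\mathbb Q$.

Condition (5) implies $p\rho\mu^2\le1$. It follows that
$$\|e^{|T_x|}\|_{2p}\le2^{1/(2p)}e^{p\rho\mu^2}\le3.3,\qquad\|T_x^2+v_x\|_{2p}\le17p\rho\mu^2 .$$
For real $T$ and $v\ge0$, we have $|e^{T-v/2}-1-T|\le\frac12(T^2+v)e^{|T|}$. The inequalities of Hölder and Minkowski, followed by (5), give
$$\Big\|\frac{d\mathbb P}{d\mathbb Q}-1\Big\|_p\le2\mu\sqrt p+29p\rho\mu^2\le\epsilon/9 .$$

**Step 3: Closeness.** Put $\alpha=\epsilon/3$. For every event $O$, Hölder's inequality gives
$$|\mathbb P(O)-\mathbb Q(O)|\le\tfrac\epsilon9\,\mathbb Q(O)^{1-1/p}\le\alpha\big(\mathbb Q(O)+e^{-p}\big).$$
For the last step, treat the cases $\mathbb Q(O)\ge e^{-p}$ and $\mathbb Q(O)<e^{-p}$ separately. The same bound holds, with the same $\mathbb Q$, for the law $\mathbb P'$ of a second admissible rule. Since $\alpha\le1/3$,
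$$\mathbb P(O)\le\frac{1+\alpha}{1-\alpha}\,\mathbb P'(O)+3\alpha e^{-p}\le e^\epsilon\,\mathbb P'(O)+\delta .\qquad∎$$

### A.3 Proof of Theorem 3.3

Fix $t$. We abbreviate $S_{t-1},Y_{t-1},z_{t-1},N_{t-1}$ by $S,Y,z,N$ and write $W=W_t$. Let
$$\xi=Y-(S-\lambda I)\theta^*=\sum_{i<t}(K_ix_iy_i-W_i\theta^*).$$
On $\mathcal E_t$ we have $\|S^{-1/2}NS^{-1/2}\|\le1/2$ and $\|S^{-1}N\|\le1/2$. In particular, $S+N$ is invertible.

**Part (a).** The error $e=\theta_t-\theta^*$ satisfies
$$(S+N)e=\xi-\lambda\theta^*+(z-N\theta^*).$$
Let $w_i\le1$ be the scalar weights. Apply Lemma 2.1 with $V_0=\lambda I$, the vectors $\sqrt{w_i}\,x_i$ and the scalars $\sqrt{w_i}\,(y_i-\langle x_i,\theta^*\rangle)$. With probability at least $1-1/n$, it gives $\|\xi\|^2_{S^{-1}}\le3\lambda$ for all $t$. On this event and $\mathcal E_n$,
$$\tfrac12\|e\|_S\le\|(S+N)e\|_{S^{-1}}\le\big(\sqrt3+1+\tfrac1{\sqrt2}\big)\sqrt\lambda .$$
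Since $P_t\preceq\frac32S$, we obtain $\|e\|_{P_t}\le9\sqrt\lambda$.

**Part (b).** Condition on the last $d$ columns of all the $Z_j$. By induction on $j$, this fixes every $P_j$, $q_j$, $W_j$ and $S_j$. We may assume that $P_j\preceq\frac32S$ for all $j\le t$, since otherwise $\mathcal E_t$ fails.

The columns of $(z,N)$ are now independent centered Gaussians, and they are independent of $\xi$. Their common covariance is
$$\Gamma=s^2\sum_{j<t}B_{t-1,j}^2P_j\preceq S/100 .$$
The summands of $\xi$ are independent and centered, and by (2) their covariances are at most $W_i$.

We first consider the estimate that uses the exact second moment:
$$\bar\theta=S^{-1}(Y+z)=(I-\lambda S^{-1})\theta^*+S^{-1}(\xi+z).$$
Its covariance is at most $2S^{-1}$, so
$$\mathbb E\|\bar\theta-\theta^*\|_W^2\le\lambda^2\|S^{-1}\theta^*\|_W^2+2\operatorname{tr}(S^{-1}W),\qquad\mathbb E\|\bar\theta\|^2\le1+2d/\lambda\le2. \tag{9}$$

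Next we compare $\theta_t$ with $\bar\theta$. Let $u=\bar\theta/\|\bar\theta\|$, or a fixed unit vector if $\bar\theta=0$, and let $N_\perp=N(I-uu^\top)$. Given $\bar\theta$ and $N_\perp$, the vector $Nu$ is centered Gaussian with covariance $\Gamma$. On $\mathcal E_t$, the identities $(S+N)\theta_t=S\bar\theta$ and $N_\perp\bar\theta=0$ give
$$(S+N_\perp)(\theta_t-\bar\theta)=-\langle u,\theta_t\rangle Nu .$$
On the same event, $\|\theta_t\|\le2\|\bar\theta\|$, and the matrix $R=(I+S^{-1/2}N_\perp S^{-1/2})^{-1}$ exists and has norm at most $2$. Hence
$$\mathbf 1_{\mathcal E_t}\|\theta_t-\bar\theta\|_W^2\le4\|\bar\theta\|^2\,\mathbf 1_{\{\|R\|\le2\}}\,\|S^{-1/2}RS^{-1/2}Nu\|_W^2 .$$
Taking the expectation over $Nu$ first and then using (9),
$$\mathbb E\,\mathbf 1_{\mathcal E_t}\|\theta_t-\bar\theta\|_W^2\le8\cdot\tfrac4{100}\operatorname{tr}(S^{-1}W).$$
Together with (9), this yields
$$\mathbb E\,\mathbf 1_{\mathcal E_t}\|\theta_t-\theta^*\|_{W_t}^2\le2\lambda^2\|S_{t-1}^{-1}\theta^*\|_{W_t}^2+5\operatorname{tr}(S_{t-1}^{-1}W_t).$$

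It remains to sum over $t$. For $0\preceq X\preceq I$ we have $X\preceq2\big(I-(I+X)^{-1}\big)$. Applied to the matrix $X_t$ of Section A.1, this gives
$$S_{t-1}^{-1}W_tS_{t-1}^{-1}\preceq2\big(S_{t-1}^{-1}-S_t^{-1}\big).$$
The first terms therefore telescope to at most $4\lambda$. By (4), the second terms sum to at most $10\lambda$. ∎

## B Proofs for the applications

### B.1 The exploration design

**Lemma B.1.** *The maximizer $q=\mathrm{Design}(\mathcal A,P,b)$ exists. Let $W$ be given by (1) for $(\Sigma_q,P)$, and let $D=\sum_k(1+\varsigma_k/\tau)$. Then $\mathcal A\subseteq\operatorname{range}W$, and*
$$|q|\le D/b,\qquad\max_{a\in\mathcal A}\|a\|^2_{W^+}\le\max\{b,D\}. \tag{10}$$
*If $\mathcal A$ lies in the unit ball and spans at most $r$ dimensions, and $P\succeq\lambda I/3$, then*
$$D\le r+2/\tau,\qquad D\le2r+\operatorname{tr}(P^{-1}W)/\tau^2. \tag{11}$$

*Proof.* The feasible pairs $(\Sigma_q,|q|)$ form a compact convex set. The objective (6) is upper semicontinuous on this set and finite somewhere. Its maximum is therefore attained, and all $\varsigma_k$ are positive there. By Carathéodory's theorem, a maximizer with finite support exists.

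Work on the span of $P^{-1/2}\mathcal A$ and write $\tilde\Sigma=P^{-1/2}\Sigma_qP^{-1/2}$. The gradient of the sum in (6) with respect to $\tilde\Sigma$ is $\tilde\Sigma^{-1}+\tau^{-1}\tilde\Sigma^{-1/2}$. This is the inverse of $P^{-1/2}WP^{-1/2}$, and its inner product with $\tilde\Sigma$ is $D$.

The derivatives of (6) toward the zero measure and toward the unit point mass at $a$ are nonpositive. This gives
$$b|q|\le D,\qquad\|a\|^2_{W^+}\le D+b(1-|q|).$$
If $|q|=1$, then (10) follows. If $|q|<1$, we may also scale $q$ up, so $D=b|q|$ and (10) follows again.

For the first bound in (11), note that $\sum_k\varsigma_k\le\sqrt{r\operatorname{tr}\tilde\Sigma}\le\sqrt{3d/\lambda}\le2$. For the second, apply $x\le1+x^2/(1+x)$ with $x=\varsigma_k/\tau$. ∎

### B.2 Proof of Theorem 4.1

If $n<L^2rd$, choose each action using only the current action set. This is jointly private and has regret at most $2n\le2L\sqrt{rdn}$.

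Assume now that $n\ge L^2rd$, so that $r\le1/\tau$. Let $W_t^m$ and $D_t^m$ be the quantities of Lemma B.1 for $q_t^m$. They are defined whether or not $m_t=m$.

**Privacy.** By (2), (10) and (11), every design satisfies
$$\|a\|^2_{\Sigma^+}\le\|a\|^2_{W^+}\le3/\tau$$
on its support. With $\rho=3/\tau$, the left side of (5) is at most $4p\kappa^2\tau\le10^{-6}\epsilon$.

Fix a user $i$. Condition on all the $m_t$, on the sampling coins of the other rounds, and on the noise of all copies except copy $m_i$. User $i$ gives zero input to those other copies. Their states, and all other users' inputs and actions, are therefore fixed functions of the earlier releases of copy $m_i$. By Theorem 3.2, the laws of the other users' actions are $(\epsilon,\delta)$-close. Averaging over the conditioning preserves this.

**Regret in one round.** We drop the index $t$ and define
$$u_m=2^{-m},\qquad\chi_m=\frac{\|\theta^m-\theta^*\|^2_{W^m}}{\tau},\qquad\Delta_m=\tau D^m+4\chi_m .$$
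Let $\omega_m=2\max_{a\in\mathcal A^m}|\langle a,\theta^m-\theta^*\rangle|$. By Cauchy–Schwarz and (10),
$$\omega_m^2\le4\max\{u_m,\tau D^m\}\,\chi_m .$$
If $\tau D^m\ge u_m$, this gives $\omega_m\le\tau D^m+\chi_m$. If $\tau D^m<u_m<\omega_m$, it gives $\omega_m\le4\chi_m$. In all cases,
$$\omega_m\le\max\{u_m,\Delta_m\}.$$

When $\omega_m\le u_m$, the best action of $\mathcal A^m$ survives to $\mathcal A^{m+1}$. Otherwise the action with the best estimate survives, and it is worse by at most $\omega_m\le\Delta_m$. Thus level $m$ lowers the best available mean reward by at most $\Delta_m$. In addition, every surviving action is within $u_m+\omega_m\le2u_m+\Delta_m$ of the best action of $\mathcal A^m$.

It follows that, for $1\le m\le L+1$, every action in $\mathcal A^m$ has regret at most $4u_m+\sum_{l\le L}\Delta_l$. For $m=1$ this is trivial.

By (10), $u_m|q^m|\le\tau D^m$. The expected regret of the round, given the past, is therefore at most
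$$\sum_m\Delta_m+4u_{L+1}+\frac1L\sum_m4u_m|q^m|\ \le\ \frac2n+\sum_m\big(5\tau D^m+4\chi_m\big).$$
By (11), this is at most
$$\frac2n+10L\tau r+\frac1\tau\sum_mG_t^m,\qquad G_t^m=5\operatorname{tr}\big((P_t^m)^{-1}W_t^m\big)+4\|\theta_t^m-\theta^*\|^2_{W_t^m}. \tag{12}$$

**Summing over rounds.** Fix a level $m$. Condition on all the $m_t$, on the noise of the copies below $m$, and on the coins and reward functions of the rounds with $m_t<m$.

No copy's input depends on a higher copy. The only actions that could create such a dependence are those taken from $\mathcal A_t^{L+1}$, and their rewards are discarded. The conditioning therefore fixes all states below level $m$, and with them all the sets $\mathcal A_t^m$. The design given to copy $m$ is now a fixed function of $t$ and $P_t^m$, so Theorem 3.3(b) applies.

Write $\mathcal E_t^m$ for the event $\mathcal E_t$ of copy $m$. Theorem 3.3(b) and (4) give
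$$\mathbb E\sum_t\mathbf 1_{\{m_t=m\}}\mathbf 1_{\mathcal E_t^m}G_t^m\le20\lambda+56\lambda=76\lambda .$$
Now remove the conditioning. The variable $\mathbf 1_{\mathcal E_t^m}G_t^m$ is determined before $m_t$ is drawn, so
$$\mathbb E\sum_t\mathbf 1_{\mathcal E_t^m}G_t^m\le76L\lambda .$$

In each round, some $\mathcal E_t^m$ fails with probability at most $L/n$, and the regret is at most $2$. Summing (12) over the remaining rounds gives
$$R_n\le2+2L+10L\tau rn+76L^2\lambda/\tau .$$
Substituting $\tau$, $\lambda=d\ln(5n)$ and $\kappa\le1+\ln n$ proves the theorem. ∎

### B.3 Proof of Theorem 4.2

Point masses are $1$-admissible, and the chosen $\tau$ satisfies (5) with $\rho=1$. Every action is a function of its own action set and the earlier releases. Theorem 3.2 therefore gives both joint privacy and reward privacy. If $C=I$, then $H_t$ depends only on user $t$, the public matrix $P_t$ and fresh noise. The conditional statement of Theorem 3.2 then gives local privacy.

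Put $\ell_t=\|a_t\|_{P_t^{-1}}$. On the event of Theorem 3.3(a), the index in (7) is an upper bound on the mean reward of every action. It exceeds the mean reward of $a_t$ by at most $18\sqrt\lambda\,\ell_t$, which therefore bounds the regret of round $t$. Moreover,
$$\operatorname{tr}(P_t^{-1}W_t)=\frac{\ell_t^2}{1+\ell_t/\tau}\ge\tfrac12\min\{\ell_t^2,\tau\ell_t\}.$$
Split the rounds according to whether $\ell_t\le\tau$. Then (4) and Cauchy–Schwarz give
$$\sum_t\ell_t\le\sqrt{8\lambda n}+8\lambda/\tau .$$
The complementary event contributes at most $4$ to the expected regret. Hence $R_n=O(\lambda\sqrt n+\lambda^{3/2}/\tau)$. ∎

### B.4 Proof of Theorem 4.3

We use the following consequence of privacy. If $\mathbb P$ and $\mathbb Q$ are $(\epsilon,\delta)$-close and $|X|\le b$, then
$$|\mathbb E_{\mathbb P}X-\mathbb E_{\mathbb Q}X|\le2\epsilon\,\mathbb E_{\mathbb Q}|X|+2\delta b. \tag{13}$$
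To see this, integrate the tails of $X_+$ and $X_-$ and use $e^\epsilon-1\le2\epsilon$.

**The instance.** Form $k=\lfloor d/r\rfloor$ disjoint blocks of $r$ coordinates. Give each block $n'=\lfloor n/k\rfloor$ consecutive rounds, in which the action set is $\{\pm1/\sqrt r\}^r$ on that block's coordinates. Any remaining rounds have action set $\{0\}$. We have $kn'\ge n/2$ and $n'\le2nr/d$.

Let $\theta^*=\gamma\vartheta$, where $\gamma\le1/(2\sqrt d)$ is chosen below. The coordinates of $\vartheta$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Rewards take the values $\pm1$.

We analyze one block and treat the earlier blocks as part of the learner's randomness. From now on, $\vartheta\in\mathbb R^r$ and $\nu$ denotes its density. Fix a round $J\le n'$ and let $\sigma=\sqrt r\,a_J\in\{\pm1\}^r$. The regret in this round is $(2\gamma/\sqrt r)\sum_i(\sigma_i\vartheta_i)_-$. With $h=1/2000$, we will show that for suitable $\gamma$,
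$$\mathbb E\sum_i(\sigma_i\vartheta_i)_->h^3r. \tag{14}$$
Summing over rounds and blocks then shows that the regret, averaged over $\vartheta$, is at least $h^3\gamma\sqrt r\,n$.

**Step 1: Integration by parts.** Suppose that (14) fails. Define $\psi_i=\sigma_i\min\{\sigma_i\vartheta_i-h,\,0\}$. Then $\|\psi\|\le2\sqrt r$, and almost everywhere
$$\mathbf 1_{\{|\vartheta_i|<h\}}\le\frac{\partial\psi_i}{\partial\vartheta_i}\le1,\qquad\psi_i^2\le4h^2\mathbf 1_{\{|\vartheta_i|<h\}}+4(\sigma_i\vartheta_i)_- .$$
Since $h\le\Pr(|\vartheta_i|<h)\le2h$, we have $\mathbb E\|\psi\|^2\le12h^3r$.

Let $A$ be any matrix function of $a_1,\dots,a_J$ with $0\preceq A\preceq I$ and $\operatorname{tr}(I-A)\le hr/4$. Set $\phi=A\psi$. Then $\mathbb E\operatorname{div}_\vartheta\phi\ge3hr/4$.

Write $y_t=f_t(a_t)$. The joint density of $\vartheta$ and the transcript up to $a_J$ is
$$\nu(\vartheta)\prod_{t<J}\frac{1+y_t\gamma\langle a_t,\vartheta\rangle}{2}$$
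times a factor that does not depend on $\vartheta$. Put $\zeta_t=y_t/(1+y_t\langle a_t,\theta^*\rangle)$. These are martingale differences with $|\zeta_t|\le2$. Because $\nu$ vanishes on the boundary, integration by parts gives
$$\mathbb E\operatorname{div}_\vartheta\phi=-\mathbb E\langle\phi,\nabla\ln\nu\rangle-\gamma\sum_{t<J}\mathbb E\big[\langle\phi,a_t\rangle\zeta_t\big].$$
By Cauchy–Schwarz, the first term on the right has absolute value at most $\pi\sqrt{12}\,h^{3/2}r\le hr/4$. Therefore
$$\frac{hr}2\le\gamma\,\Big|\sum_{t<J}\mathbb E\big[\langle\phi,a_t\rangle\zeta_t\big]\Big|. \tag{15}$$

Let $\mathbb E^\pm$ denote expectation when $f_t$ is replaced by the constant $\pm1$. For each value of $y_t$, its conditional probability multiplied by $\zeta_t$ equals $y_t/2$. So for every bounded function $X$ of $\vartheta$ and the actions,
$$\mathbb E[X\zeta_t]=\tfrac12\big(\mathbb E^+X-\mathbb E^-X\big). \tag{16}$$
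We now bound the sum in (15) in three ways. Privacy is always applied conditionally on $\vartheta$ and the true reward functions, and then averaged. Below, $c_0>0$ is a sufficiently small absolute constant.

**Step 2: Any learner.** Take $A=I$. Since $\mathbb E\|\sum_{t<J}a_t\zeta_t\|^2\le4n'$, the sum is at most $4\sqrt{rn'}$. This contradicts (15) if $\gamma\le c_0\sqrt{d/n}$.

**Step 3: Jointly private learners.** Take $A=I$, so that $\phi$ depends only on $\vartheta$ and $a_J$. Fix $t<J$. For an independent standard Gaussian vector $g\in\mathbb R^r$, let $\mathbb E^g$ denote expectation when $f_t(a)=\operatorname{sign}\langle a,g\rangle$. The learner sees only $f_t(a_t)$, so for almost every $g$,
$$\mathbb E^g\langle g,\phi\rangle=\mathbb E^+\big[\langle g,\phi\rangle\mathbf 1_{\{\langle a_t,g\rangle>0\}}\big]+\mathbb E^-\big[\langle g,\phi\rangle\mathbf 1_{\{\langle a_t,g\rangle<0\}}\big].$$
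For a unit vector $a$, we have $\mathbb E_g[g\mathbf 1_{\{\langle a,g\rangle>0\}}]=a/\sqrt{2\pi}$. Averaging over $g$ and using (16) gives
$$\mathbb E\big[\langle\phi,a_t\rangle\zeta_t\big]=\sqrt{\pi/2}\ \mathbb E_g\mathbb E^g\langle g,\phi\rangle .$$

Under the true reward function, $\phi$ is independent of $g$, so $\langle g,\phi\rangle$ has mean zero. Applying joint privacy and (13) for each $g$, we obtain
$$\big|\mathbb E_g\mathbb E^g\langle g,\phi\rangle\big|\le4\epsilon\sqrt r+4\delta r\le8\epsilon\sqrt r .$$
The sum in (15) is thus at most $11\epsilon\sqrt r\,n'$. This is a contradiction if $\gamma\le c_0d/(\epsilon n\sqrt r)$.

**Step 4: Reward-private learners.** Now $A$ may depend on all the actions. Take
$$A=\Big(I+\frac{hr}{4n'}\sum_{t<J}a_ta_t^\top\Big)^{-1},$$
which satisfies $\operatorname{tr}(I-A)\le hr/4$. The scalar inequality $x/(1+bx)^2\le1/(4b)$ gives
$$\sum_{t<J}\langle\phi,a_t\rangle^2\le\frac{n'}{hr}\|\psi\|^2\le\frac{4n'}h,\qquad\text{and hence}\qquad\sum_{t<J}|\langle\phi,a_t\rangle|\le\frac{2n'}{\sqrt h}.$$

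Apply (13) to $X=\langle\phi,a_t\rangle$, comparing each of $\mathbb E^\pm$ with the true law. By (16),
$$|\mathbb E[X\zeta_t]|\le2\epsilon\,\mathbb E|X|+4\delta\sqrt r .$$
The sum in (15) is therefore at most $(4/\sqrt h+4)\,\epsilon n'$. This is a contradiction if $\gamma\le c_0d/(\epsilon n)$.

**Conclusion.** In each of Steps 2 to 4, take $\gamma$ to be the minimum of the stated threshold and $1/(2\sqrt d)$. The bound $h^3\gamma\sqrt r\,n$ is then of order $\min\{n\sqrt{r/d},\,x\}$, with $x$ equal to $\sqrt{rdn}$, $d/\epsilon$ and $d\sqrt r/\epsilon$, respectively. Combining Step 2 with Step 3, and Step 2 with Step 4, proves the two claims. ∎
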